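# A Sharp Tail Condition for Dependent Quantile Pyramids

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and MacEachern (2023) proved that a process of dependent quantile pyramids exists whenever its quantile levels are dense. We determine which tails of the data allow existence to be strengthened to posterior consistency. We consider the infinite dyadic canonical process on a finite design, with positive correlations and fixed centring. Its beta parameters exceed one, increase at most polynomially and have summable reciprocals. For normal centring and bounded true densities, the posterior is consistent if and only if $y^2P(|Y|>y)\to0$. If this fails at one covariate value, the posterior is inconsistent at every covariate value. For a single normal-centred pyramid with power-law parameters and $t_\nu$ data, $\nu>2$, we show that posterior quantiles are accurate on the logarithmic scale down to level $n^{-(1-2/\nu)}$, and that this exponent is sharp. The Kolmogorov error is at least of this order, up to logarithms.

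## 1 Introduction

### 1.1 Quantile pyramids and heavy tails

The quantile pyramid (QP) of Hjort and Walker (2009) generates a distribution by drawing its median, then its quartiles, and so on. An and MacEachern (2023) let each draw be a stochastic process in a covariate. The resulting dependent quantile pyramid (DQP) gives quantile regression curves that cannot cross. Their canonical version is driven by Gaussian processes and is carried to the real line by a normal quantile function.

Resistance to outliers is a standard reason for modelling quantiles. Yet in the simulations of An and MacEachern, shallow DQPs do well with $t_{20}$ errors and poorly with $t_3$ errors. One might blame the finite depth, since a finite normal-centred pyramid has normal tails. We show that heavy tails also damage the infinite pyramid, and we find the point at which consistency is lost.

### 1.2 Posterior consistency

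The closest earlier result is Proposition 3.1 of Hjort and Walker (2009), which places a true density in the Kullback–Leibler support of a QP. Weak consistency then follows from Schwartz (1965). That proposition assumes a bounded density on the unit interval. Under normal centring, this means that the true density is at most a constant times a normal density. Rodrigues, Dortet-Bernadet and Fan (2019) extend the Kullback–Leibler approach to linear quantile regression and prove Hellinger consistency for pyramids of slowly growing depth. These are sufficient conditions.

Pólya trees, which fix the partition and randomize the masses, are weakly consistent whatever the tails (Freedman, 1963; Fabius, 1964). Examples of inconsistency for other priors are given by Diaconis and Freedman (1986), Barron, Schervish and Wasserman (1999) and Linero (2026). Our mechanism is a conflict between the tails of a prior and a likelihood, a theme that goes back to Dawid (1973) and O'Hagan (1979). Han, Kobayashi and Sugasawa (2026) study outliers under a parametric working likelihood for a single quantile.

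### 1.3 Our contribution

Under the assumptions of Section 2, we prove three things.

1. One tail condition is necessary and sufficient for consistency of the infinite DQP, for any fixed centring. For normal centring it is slightly weaker than finite variance.
2. When the condition fails, the median escapes at all covariate values at once, with probability bounded away from zero along a subsequence of sample sizes. This includes values at which the data follow the centring distribution exactly.
3. For a single pyramid with power-law parameters and power-law tails, we find the exact exponent of the smallest quantile level that the posterior tracks. In particular, a normal-centred pyramid cannot learn a $t_3$ distribution function faster than $n^{-1/3}$, up to logarithms.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope.

## 2 A Canonical Process on a Finite Design

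### 2.1 Canonical construction

Let $\mathcal X$ be finite, and let $[\lambda(x,x')]$ be a nonsingular correlation matrix with positive entries. The Gaussian and exponential correlation functions of An and MacEachern both give such matrices.

Attach independent $N(0,[\lambda(x,x')])$ vectors $(Z_{x,\epsilon})_{x\in\mathcal X}$ to the nodes $\epsilon$ of an infinite binary tree. Let $m(\epsilon)$ be the level of the split at $\epsilon$, the root split having level 1. Put
$$V_{x,\epsilon}=\Psi_{m(\epsilon)}^{-1}(\Phi(Z_{x,\epsilon})),$$
where $\Psi_m$ is the $\mathrm{Beta}(\alpha_m,\alpha_m)$ distribution function. At each $x$, start from $(0,1)$ and cut each cell at the fraction $V_{x,\epsilon}$ of its length. We call the cut points *knots*. Each cell of level $m$ receives mass $2^{-m}$.

Throughout, we assume that
$$1<\alpha_1<\alpha_2\le\alpha_3\le\cdots,\qquad \sum_m\alpha_m^{-1}<\infty,\qquad \alpha_m\le Cm^{C}\ \text{ for some }C.\tag{1}$$
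The summability is Hjort and Walker's condition for absolute continuity. Their choice $\alpha_m=1.25\,m^3$ satisfies (1).

An and MacEachern use at most four levels, and multiply differences of quantile levels by $(m+5)^2$, so that $\alpha_1=18$. If the differences are taken relative to the parent interval, their rule continues as $\alpha_m=(m+5)^2/2$, which satisfies (1). Unscaled differences would give $\alpha_m\to0$, a case we do not treat.

### 2.2 Mapping to the response space

Fix continuous, strictly increasing distribution functions $H_x$ on $\mathbb R$. The pyramid at $x$ is carried to the real line by $H_x^{-1}$. This gives a random distribution function $F_x$ with quantile function $Q_x$. *Normal centring* means $H_x(y)=\Phi((y-\mu_x)/\sigma_x)$ with fixed $\mu_x$ and $\sigma_x$.

The data $(X_i,Y_i)$, $i\le n$, are independent with law $P$, and every $x$ has positive probability. Write $P_x$ for the true conditional distribution function, and put
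$$U_i=H_{X_i}(Y_i),\qquad R_i=\operatorname{logit}U_i .$$
We assume throughout that $R$ has a bounded density given each $x$. Under normal centring this holds whenever $Y$ has bounded conditional densities, because the derivative of $\operatorname{logit}\Phi$ is bounded away from zero.

We write $\Pi$ for the prior. The posterior *concentrates on* sets $A_n$ if $\Pi(A_n\mid\text{data})\to1$ in probability. It is *consistent at $x$* if it concentrates on $\{\|F_x-P_x\|_\infty\le\varepsilon\}$ for every $\varepsilon>0$.

## 3 Theoretical Results

Appendix A lists further notation and two quoted facts. All proofs are in Appendix B.

### 3.1 The density of a pyramid at fixed points

Consider one pyramid on $(0,1)$ with parameters $\alpha_{m+1},\alpha_{m+2},\dots$, and let $f^{(m)}_j$ be its histogram density after $j$ levels. Heavy-tailed observations fall very close to the ends of their cells, so we need bounds that hold uniformly in the point.

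**Lemma 1.** *For each $u\in(0,1)$, $f_j^{(m)}(u)$ converges almost surely to a positive limit $f^{(m)}(u)=f^{(m)}_\infty(u)$. This limit is a density of the infinite pyramid, and the following hold.*

*(a) $E\log f^{(m)}(u)\ge-\eta_m$, where $\eta_m\downarrow0$ does not depend on $u$.*

*(b) Let $0<a<\alpha_{m+1}$ and $V_j\sim\mathrm{Beta}(\alpha_j,\alpha_j)$. For every stopping time $\sigma\le\infty$ of the sequence of levels,*
$$E f^{(m)}_\sigma(u)^a\le\prod_{j>m}E(2V_j)^{-a}<\infty .$$

The next lemma limits the likelihood that a few observations can gain from the splits below the median.

**Lemma 2.** *Let $k\ge2$, $k-1\le a\le k$ and $a<\alpha_2$. Let $u_1,\dots,u_k\in(0,1)$ have diameter $D>0$, and let $V$ be the root split. Then*
$$E\Big[\prod_{i=1}^k f^{(0)}(u_i)\,\Big|\,V\Big]\le C\,D^{-(k-a)}\min(V,1-V)^{-a}.$$

### 3.2 The prior cost of fitting a tail

Lower bounds on the marginal likelihood come from steering finitely many splits towards chosen targets.

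**Lemma 3.** *Fix a node and its cells at all $x$. Take a finite subtree of height $d$ rooted there, targets $v_{x,\epsilon}\in(0,1)$ for its splits, and $0<\delta\le1$. Let $B$ be the event that all ratios $V_{x,\epsilon}/v_{x,\epsilon}$ and $(1-V_{x,\epsilon})/(1-v_{x,\epsilon})$ lie in $[e^{-\delta},e^\delta]$. Then*
$$-\log\Pi(B)\le C\sum_{\epsilon,x}\Big\{\alpha_{m(\epsilon)}\log\frac1{v_{x,\epsilon}(1-v_{x,\epsilon})}+\log\frac1\delta\Big\}.$$
*On $B$, each knot is within $2d\delta$ of its target on the logit scale.*

Shallow splits are the cheapest to steer, so we assign them the most extreme knots. A whole tail out to logit distance $T$ can then be fitted at cost $O(T)$, with no logarithmic factor. Write $\tilde f_x$ for the random density on the logit scale, and put
$$\kappa_T(r)=\log(2+|r|)+|r|^{3/2}T^{-1/2}.$$

**Lemma 4.** *Let $T\ge2$. Condition on the cells $I_x$ of mass $2^{-m}$ at one node, viewed on the logit scale. Suppose that one of the following holds.*

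*(i) $I_x=(-\infty,r_x)$ for all $x$, or $I_x=(r_x,\infty)$ for all $x$, with $|r_x|\le\sqrt T$.*

*(ii) $I_x\supset[-2T-2,2T+2]$ for all $x$. In this case put $r_x=0$.*

*Then there is an event $B$, determined by the splits inside these cells, such that $\Pi(B)\ge e^{-C_mT}$ and*
$$E[\log\tilde f_x(r)\mid B]\ge-m-C\kappa_T(r-r_x)\qquad(r\in I_x,\ |r-r_x|\le T).$$
*The constant $C$ does not depend on $m$.*

### 3.3 A necessary and sufficient condition

The tail condition is
$$t\,P(|R|>t)\to0\qquad(t\to\infty).\tag{2}$$

**Theorem 1.** *Under the assumptions of Section 2, if (2) holds, then the posterior is consistent at every $x\in\mathcal X$.*

**Theorem 2.** *Under the assumptions of Section 2, suppose that (2) fails. For every $K>0$ there are $c>0$ and infinitely many $n$ such that, with probability at least $c$,*
$$\Pi\big(\,|\operatorname{logit}H_x(Q_x(1/2))|\ge Kn\ \text{ for every }x\in\mathcal X\ \big|\ \text{data}\big)\ge1-e^{-n}.$$
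*In particular, the posterior is inconsistent at every $x\in\mathcal X$.*

The proof of Theorem 2 uses only $k=\lfloor\alpha_1\rfloor+1$ outliers, all at one covariate value $x_0$. Informally, moving the median out to logit distance $L$ costs $\alpha_1L$ in log prior probability and gains $kL$ in log likelihood. The other observations lose only about $n\log2$, because half of the mass is still available to them. At any other $x$, following the Gaussian regression on $x_0$ is cheaper than resisting it.

Under normal centring, $|\operatorname{logit}H_x(y)|\sim y^2/(2\sigma_x^2)$. The two theorems therefore give the following.

**Corollary 1.** *Take normal centring and bounded true conditional densities. If $y^2P(|Y|>y\mid X=x)\to0$ for every $x$, then the posterior is consistent at every $x$. If this fails at one $x$, then the posterior is inconsistent at every $x$, and the conclusion of Theorem 2 holds for the event $\{\min_x|Q_x(1/2)|\ge K\sqrt n\}$.*

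Thus $t_\nu$ errors give consistency exactly when $\nu>2$.

### 3.4 How far into the tail the posterior is accurate

Now take a single covariate value and drop $x$ from the notation. Define
$$\operatorname{err}_n(\gamma)=\frac1{\log n}\ \sup_{n^{-\gamma}\le\tau\le1/2}\Big|\log\frac{P(Y\le Q(\tau))}{\tau}\Big|,$$
where the probability is over a new response $Y$, with $Q$ held fixed. For the sample quantile function, $\operatorname{err}_n(\gamma)\to0$ in probability for every $0<\gamma<1$.

**Theorem 3.** *Let $|\mathcal X|=1$ and $\alpha_m=a_0(m+m_0)^\beta$, with $m_0\ge0$, $\beta>1$ and $\alpha_1>1$. Suppose that $R$ has a continuous positive density $\tilde p$, and that $|r|^{1+\theta}\tilde p(r)$ has positive finite limits at $\pm\infty$ for some $\theta>1$.*

*(a) If $0<\gamma<1-1/\theta$, the posterior concentrates on $\{\operatorname{err}_n(\gamma)\le\varepsilon\}$ for every $\varepsilon>0$.*

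*(b) If $1-1/\theta<\gamma<1$, it concentrates on $\{\operatorname{err}_n(\gamma)\ge c\}$ for some $c>0$.*

*(c) For some $C$, it concentrates on*
$$\Big\{\sup_y|F(y)-P(Y\le y)|\ge n^{-(1-1/\theta)}(\log n)^{-C}\Big\}.$$

For $t_\nu$ data and normal centring, the hypothesis holds with $\theta=\nu/2$ when $\nu>2$. The critical quantile level is $n^{-9/10}$ for $t_{20}$ and $n^{-1/3}$ for $t_3$. For $2<\nu<4$, the posterior is consistent but polynomially slower than the empirical distribution function.

**Remark 1.** The proofs of (b) and (c) are deterministic on the event $\Omega_n$ of Appendix B. For $t_\nu$ data and normal centring, this event holds with probability tending to one simultaneously for all $(\mu,\sigma)$ in a compact subset of $\mathbb R\times(0,\infty)$, with uniform constants. Hence (b) and (c) also hold if $(\mu,\sigma)$ has a compactly supported prior, or is replaced by the sample mean and standard deviation.

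## 4 Discussion

An and MacEachern suggest a heavier-tailed centring distribution for heavy-tailed data. Condition (2) says exactly what this achieves. Logistic centring, for example, changes the criterion to $yP(|Y|>y)\to0$, which admits $t_2$ errors and excludes Cauchy errors. No fixed centring works for every truth, since (2) fails whenever $R$ is Cauchy.

Our results are asymptotic and concern the infinite pyramid, so they do not quantify the error of the shallow pyramids used in simulations. Theorems 1 and 2 require a finite design and fixed centring. Theorem 3 is proved only for one covariate value. Its parts (a) and (b) identify the critical exponent, but we do not prove an upper bound on the Kolmogorov error to match (c). It remains open whether the error in (c) is also visible at a fixed quantile level.

## Appendix A

- $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$.
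- $f_x$ and $p_x$ are the random and true densities of $U$ given $x$. A tilde denotes the corresponding density of $R$.
- $g_m(v)=b_m\{4v(1-v)\}^{\alpha_m-1}$ is the $\mathrm{Beta}(\alpha_m,\alpha_m)$ density. The constants $b_m$ are nondecreasing, and $1\le b_m\le C\sqrt{\alpha_m}$.
- $S(t)=P(|R|>t)$.
- *DKW inequality* (Massart, 1990). The empirical distribution function of $n$ independent observations from one law is at uniform distance more than $\varepsilon$ from their distribution function with probability at most $2e^{-2n\varepsilon^2}$.
- *Alphabetic codes* (Gilbert and Moore, 1959). Given a finite ordered list of positive weights $w_i$ with sum at most one, there is a binary tree whose leaves, in that order, have depths at most $\log_2(1/w_i)+2$.

## Appendix B

**Proof of Lemma 1.** Index the splits by $j>m$. Let $u_{j-1}$ be the relative position of the point in its cell before split $j$. Let $W_j\in\{V_j,1-V_j\}$ be the relative length of the child that contains it. The histogram density at the point is the product of the factors $(2W_j)^{-1}$. Given the earlier levels and $u_{j-1}=s$, symmetry shows that $W_j$ has density
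$$g_j(w)\{1(w>s)+1(w>1-s)\}.\tag{3}$$
Since $\{w(1-w)g_j(w)\}'=\alpha_j(1-2w)g_j(w)$,
$$e_j(s):=E[2W_j-1\mid u_{j-1}=s]=\frac{2s(1-s)g_j(s)}{\alpha_j}\le\frac{g_j(s)}{2\alpha_j}.$$

Let $\rho$ be the first $j$ with $u_{j-1}\in[1/4,3/4]$. Outside this interval the $g_j$ are uniformly bounded, so $e_j(u_{j-1})\le C/\alpha_j$ for $j<\rho$. Also $e_\rho\le C\alpha_\rho^{-1/2}$. Given $\rho<\infty$ and $u_{\rho-1}=s$, the density of $u_\rho$ at $z$ is
$$\frac s{z^2}\,g_\rho\Big(\frac sz\Big)1(z>s)+\frac{1-s}{(1-z)^2}\,g_\rho\Big(\frac{1-s}{1-z}\Big)1(z<s).$$
Its variation is at most $C\sqrt{\alpha_\rho}$, because $w^2g_\rho(w)$ is unimodal.

Each later split maps the density $h$ of the relative position to
$$z\mapsto E[V_jh(V_jz)+(1-V_j)h(V_j+(1-V_j)z)].$$
As in Lasota and Yorke (1973), this contracts variation, here by the factor $E\max(V_j,1-V_j)\le3/4$. A density on $(0,1)$ is bounded by one plus its variation. So for $j>\rho$, the conditional mean of $e_j(u_{j-1})$ is at most $\{1+C\sqrt{\alpha_\rho}(3/4)^{j-\rho}\}/\alpha_j$. Summing gives
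$$\sum_{j>m}Ee_j(u_{j-1})\le\eta_m:=C\Big(\alpha_{m+1}^{-1/2}+\sum_{j>m}\alpha_j^{-1}\Big).$$

By (3), both $(2W_j-1)^2$ and the nonnegative variable $2W_j-1-\log(2W_j)$ have mean $O(1/\alpha_j)$. Thus $\sum_j\log(2W_j)$ is the sum of an $L^2$-bounded martingale and two series that converge absolutely in $L^1$. It converges almost surely and in $L^1$, and its mean is at most $\eta_m$. This proves the convergence and (a).

The factor in braces in (3) is increasing and has mean one under $g_j$, while $(2w)^{-a}$ is decreasing. Hence
$$E[(2W_j)^{-a}\mid\text{earlier levels}]\le E(2V_j)^{-a}=1+O(1/\alpha_j).$$
The right side is at least one by Jensen's inequality. Optional stopping for the resulting nonnegative supermartingale gives (b). Taking $a>1$ in (b) gives uniform integrability jointly in the splits and $u$. The histograms therefore converge in $L^1$, and the limit is a density of the infinite pyramid. $\blacksquare$

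**Proof of Lemma 2.** Drop the superscript. Let $\sigma$ be the first level at which the points do not share a cell. It is finite, since by Lemma 1 the cell containing $u_1$ shrinks to a point. At level $\sigma$ the points occupy two cells, each holding at most $k-1<\alpha_2$ of them. The pyramids inside these cells are independent. By Hölder's inequality and Lemma 1(b), the conditional mean of $\prod_if(u_i)$ given the first $\sigma$ levels is at most $C\prod_if_\sigma(u_i)$.

The last split raises the density only in the shorter child, which holds at most $a$ points. Also $f_{\sigma-1}(u_1)\le1/D$. Therefore
$$\prod_if_\sigma(u_i)\le f_{\sigma-1}(u_1)^{k-a}\max_if_\sigma(u_i)^a\le D^{-(k-a)}\sum_if_\sigma(u_i)^a .$$
Finally, Lemma 1(b) with $m=1$ gives $E[f_\sigma(u_i)^a\mid V]\le Cf_1(u_i)^a\le C\min(V,1-V)^{-a}$. $\blacksquare$

**Proof of Lemma 3.** Consider a split of level $m$, and put $z_x=\Phi^{-1}(\Psi_m(v_x))$. The joint density of $(V_x)$ at $(v_x)$ is at least $c\prod_xe^{-Cz_x^2}g_m(v_x)$. For $v\le1/2$ we have $\Psi_m(v)\ge(v/2)g_m(v/2)\ge(v/4)^{\alpha_m}$. Hence
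$$e^{-z_x^2/2}\ge\Phi(-|z_x|)\ge\{v_x(1-v_x)\}^{2\alpha_m}.\tag{4}$$
The joint density is thus at least $\prod_x\{v_x(1-v_x)\}^{C\alpha_m}$, where constants are absorbed because $v(1-v)\le1/4$. The allowed interval for each split has length at least $c\delta v(1-v)$. Independence across nodes gives the first claim.

On $B$, every cell length is within a factor $e^{d\delta}$ of its target. Adding lengths shows that the same holds for $q$ and $1-q$ at each knot $q$. $\blacksquare$

**Proof of Lemma 4.** Place target knots at the distances $s=\lceil2T/k^2\rceil$, $k\ge1$, from $r_x$. In case (i), use the side of $r_x$ that lies in $I_x$. In case (ii), use both sides and add a knot at zero. There are $O(T^{1/3})$ distinct knots, and every target cell has width at least one. Index each positive distance $s$ by the smallest $k$ that produces it, so that $s\asymp T/k^2$.

Give each cell the weight $c\{(1+s)^{-2}+s/T\}$, where $s$ is the distance from $r_x$ to its nearer endpoint. For small $c$ the weights sum to at most one. Arrange the cells in a Gilbert–Moore tree, the same at every $x$. Its height is $d\le C\log T$. The knot with index $k$ is created at a level no greater than that of either adjacent leaf, and so at level at most $m+2\log_2k+C$.

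Both children of a split at logit position $r$ have length at least $ce^{-|r|}$ on the unit scale. Thus $\log\{1/(v(1-v))\}\le2|r|+C$. Let $B$ be the event of Lemma 3 with $\delta=1/(8d)$. By (1),
$$-\log\Pi(B)\le C\sum_{k\ge1}(m+1+\log k)^C\,\frac T{k^2}+CT^{1/3}(m+1+\log T)^C\sqrt T\le C_mT .$$

On $B$, each knot moves by at most $1/4$. A point $r$ with $|r-r_x|\le T$ then lies in a leaf of level $j$ and logit width $w$, where
$$j\le m+2\log_2(2+|r-r_x|)+C,\qquad w\le C+C|r-r_x|^{3/2}T^{-1/2}.$$
If $\operatorname{logit}u=r$, the leaf has length at most $we^wu(1-u)$. So the histogram density on the logit scale is at least $2^{-j}e^{-2w}$. The splits inside the leaves are independent of $B$. By Lemma 1(a), they reduce the expected log density by at most $\eta_0$. $\blacksquare$

**Proof of Theorem 1.** We first show that, for every $\varepsilon>0$,
$$P\Big(\int\prod_{i=1}^n\frac{f_{X_i}(U_i)}{p_{X_i}(U_i)}\,d\Pi\ge e^{-10\varepsilon n}\Big)\to1.\tag{5}$$

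Choose $m\ge2$ with $\eta_m\le\varepsilon$ and $-\log(1-2^{1-m})\le\varepsilon$. Let $C_1$ be the constant $C$ of Lemma 4, enlarged to absorb the upper bound on $\log\tilde p_x$. By (2), $E\log(2+|R|)<\infty$. We may therefore choose $K>1$ with
$$E\big[m+C_1\log(2+|R|);\ |R|>K-1\big]\le\varepsilon .$$

On $J=\{u:|\operatorname{logit}u|\le K\}$, each $p_x$ is bounded. Hence there is a positive continuous function $s_x$ on $J$, with integral $1-2^{1-m}$, such that $\int_Jp_x\log(p_x/s_x)\le2\varepsilon$.

Take the complete tree of height $m$, with its two outer knots at logit positions $\pm K$. Refine the inner cells to a large fixed level, and place the inner knots at the quantiles of $s_x$. The resulting histogram approximates $s_x$ uniformly. By dominated convergence, there is a neighbourhood $O$ of these targets with two properties. The outer knots stay within distance one of $\pm K$. The histograms $h_x$ satisfy
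$$\int_{\text{inner cells}}p_x\log(p_x/h_x)\le3\varepsilon .$$
The set $O$ does not depend on $n$, and $\Pi(O)>0$ by Lemma 3.

Put $T=\varepsilon n/C_m$. By (2), $\max_i|R_i|\le T$ with probability tending to one. Given a configuration in $O$, apply Lemma 4(i) in the two outer cells. This has prior probability at least $e^{-2\varepsilon n}$. The conditional mean of the $i$th log likelihood ratio is then at least
$$\log(h_{X_i}/p_{X_i})(U_i)-\eta_m$$
if the observation lies in an inner cell. It is at least $-m-C_1\kappa_T(R_i)$ if the observation lies in an outer cell.

Average these bounds over $O$. Apart from the term $|R_i|^{3/2}T^{-1/2}$, they are independent and identically distributed, do not depend on $n$, and have mean at least $-5\varepsilon$. For the remaining term, (2) gives
$$T^{-1/2}E[|R|^{3/2};|R|\le T]\le\tfrac32T^{-1/2}\int_0^Ts^{1/2}S(s)\,ds\to0 .$$
Jensen's inequality, the law of large numbers and Markov's inequality now give (5).

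We finish with the argument of Schwartz (1965). Let $A=\{\max_x\|F_x-P_x\|_\infty>\delta\}$. Apply the DKW inequality to $(X,U)$ in lexicographic order. This gives tests $\phi_n$ of $P$ against $A$ with both error probabilities at most $2e^{-cn}$. By Fubini's theorem,
$$E\Big[(1-\phi_n)\int_A\prod_i\frac{f_{X_i}(U_i)}{p_{X_i}(U_i)}\,d\Pi\Big]\le2e^{-cn}.$$
Together with (5) for $10\varepsilon<c$, this shows that $\Pi(A\mid\text{data})\to0$ in probability. $\blacksquare$

**Proof of Theorem 2.** *Step 1: the sample.* There is a sequence $t\to\infty$ along which
$$tS(t)\ge c,\qquad\sup_{s\le t}sS(s)\le C\,tS(t).$$
If $sS(s)$ is bounded, this follows directly from the failure of (2). Otherwise, take points at which it is at least half its running supremum. Passing to a subsequence, and reflecting if necessary, we may assume that $P(X=x_0,R<-t)\ge S(t)/(2|\mathcal X|)$ for some $x_0$.

Let $\varepsilon>0$ be small. The constants $C$ below do not depend on $\varepsilon$. Put
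$$k=\lfloor\alpha_1\rfloor+1,\qquad T=\varepsilon t,\qquad n=\lfloor\varepsilon^2/S(t)\rfloor .$$
Then $n\to\infty$, and
$$n\le C\varepsilon^2t,\qquad nS(s)\le C\varepsilon^2t/s\quad(0<s\le t).\tag{6}$$

Consider the event that exactly $k$ observations, the *outliers*, have $X=x_0$ and $R<-t$, and that all the others have $|R|\le T$. Its probability is at least
$$\binom nk\Big\{\frac{S(t)}{2|\mathcal X|}\Big\}^k\{1-S(T)\}^n,$$
which is bounded away from zero by (6). Condition on this event and on the indices of the outliers. The observations remain independent.

Let $L\ge t$ be the smallest $|R_i|$ among the outliers. Their conditional density on the logit scale is at most $C/S(t)\le Ct$. So with probability tending to one they are pairwise $t^{-2}$ apart. Their diameter on the unit scale then satisfies $D\ge e^{-L-o(L)}$.

By (6), the sum of $\kappa_T(R_i)$ over the other observations has mean at most
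$$Cn+C\int_1^TnS(s)\kappa_T'(s)\,ds\le C\varepsilon^2t .$$
This sum is therefore at most $\varepsilon t$ with probability at least $1-C\varepsilon$.

The posterior is proportional to $\mathcal L\,d\Pi$, where
$$\mathcal L=\prod_{\text{outliers}}f_{x_0}(U_i)\prod_{\text{others}}\frac{f_{X_i}(U_i)}{p_{X_i}(U_i)} .$$
Write $Z_x$ and $V_x$ for the root variables, and put $\lambda_*=\min_x\lambda(x,x_0)>0$.

*Step 2: the denominator.* Let $u^*$ be the largest $U_i$ among the outliers, and put $z_0=\Phi^{-1}(\Psi_1(u^*))$. Since $\Psi_1(v)\asymp v^{\alpha_1}$ near zero, $z_0\sim-\sqrt{2\alpha_1L}$. The event
$$Z_{x_0}\in[z_0,z_0+1],\qquad\max_x|Z_x-\lambda(x,x_0)Z_{x_0}|\le1$$
has prior probability $e^{-\alpha_1L+o(L)}$. On it, $V_x=\exp\{-\lambda(x,x_0)^2L+o(L)\}$ for every $x$.

All the outliers then lie in the left child at $x_0$. By Lemma 1(a) and Jensen's inequality, their expected likelihood is at least $e^{kL-o(L)}$. If $\varepsilon<\lambda_*^2/3$, the right children satisfy Lemma 4(ii) and contain all the other observations. That lemma and Jensen's inequality bound their expected likelihood ratio below by $e^{-C\varepsilon t}$. The two subtrees are independent, so
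$$\int\mathcal L\,d\Pi\ge\exp\{(k-\alpha_1-C\varepsilon)L-o(L)\}.\tag{7}$$

*Step 3: the numerator.* Choose $\alpha_1<a<a'<\min(\alpha_2,k)$ with $a'(1-\lambda_*^2)<\alpha_1$. The tails of the beta and normal distributions give
$$\min(V_{x_0},1-V_{x_0})^{-a}\le C\exp\{a'Z_{x_0}^2/(2\alpha_1)\}.$$
Given $Z_x=z$, the variable $Z_{x_0}$ is normal with mean $\lambda(x,x_0)z$ and variance at most $1-\lambda_*^2$. So the conditional mean of the right side is at most $Ce^{Cz^2}$. This includes the degenerate case $x=x_0$.

Let $A=\{Z_x^2\le c_1L\text{ for some }x\}$. Lemma 2 and a union bound over $x$ give
$$\int_A\prod_{\text{outliers}}f_{x_0}(U_i)\,d\Pi\le\exp\{(k-a+Cc_1)L+o(L)\}.$$
For fixed $(f_x)$, the second product in $\mathcal L$ has conditional mean at most $\{1-S(T)\}^{-n}\le C$. By Markov's inequality, with probability tending to one,
$$\int_A\mathcal L\,d\Pi\le\exp\{(k-a+Cc_1)L+o(L)\}.\tag{8}$$

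*Step 4: conclusion.* Fix $c_1$ with $Cc_1\le(a-\alpha_1)/4$, and then take $\varepsilon$ small. For large $t$, (7) and (8) hold together with conditional probability at least $1/2$. They give $\Pi(A\mid\text{data})\le e^{-(a-\alpha_1)L/2}$.

Outside $A$, (4) gives $|\operatorname{logit}V_x|\ge c_2L$ for every $x$, where $c_2>0$ does not depend on $\varepsilon$. Now $V_x=H_x(Q_x(1/2))$, and $L\ge n/(C\varepsilon^2)$ by (6). Taking $\varepsilon$ small enough proves the displayed claim.

On that event, $P_x(Q_x(1/2))$ is within $o(1)$ of 0 or 1, while $F_x(Q_x(1/2))=1/2$. This proves inconsistency at every $x$. $\blacksquare$

**Preliminaries for Theorem 3.** From here on, assume the hypotheses of Theorem 3. Put $\ell=\log n$ and $T=n^{1/\theta}$. Let $\Omega_n$ be the event that:

- $\max_i|R_i|\le T\ell$;
- the $R_i$ are pairwise at least $n^{-3}$ apart;
- every interval of true probability $\pi\ge\ell^2/n$ contains between $n\pi(1-\ell^{-1/4})$ and $n\pi(1+\ell^{-1/4})$ observations.

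Then $P(\Omega_n)\to1$. The first two properties follow from union bounds. The third follows from Chernoff's inequality on a grid of quantiles of mesh $1/n$. The next three lemmas hold on $\Omega_n$ for large $n$, uniformly in the intervals and levels named in them.

Let $I\subset(0,1/2]$ be an interval containing $N=N(I)$ of the $U_i$. Let $M_m(I)$ be their marginal likelihood under a pyramid on $I$ of total mass one with parameters $\alpha_{m+1},\alpha_{m+2},\dots$. If $I_0,I_1$ are the children of $I$, then
$$M_m(I)=2^{-N}E[M_{m+1}(I_0)M_{m+1}(I_1)].\tag{9}$$
Put
$$G(I)=\prod_{U_i\in I}U_i^{-1},\qquad w(I)=\log\frac{\sup I}{\min\{U_i:U_i\in I\}},$$
with $w(I)=0$ if $N=0$. We also write $P(I)=P(U\in I)$.

**Lemma 5.** *For $m\le4\ell$,*
$$n^{-CN}e^{-\ell^C(w(I)+1)}\le\frac{M_m(I)}{G(I)}\le n^{CN}\,\frac{\sup I}{|I|}.$$

**Proof.** For the lower bound, put target knots at $e^{-i}\sup I$ for the integers $1\le i\le w(I)-1$, and arrange them in a balanced tree. Its height is $O(\ell)$, since $w(I)\le2T\ell$. A split at $q$ in a cell with right endpoint $q'$ has $\log\{1/(v(1-v))\}\le C\log(q'/q)$. These bounds sum to at most $Cw(I)$ over each level. So the event of Lemma 3 with $\delta=\ell^{-2}$ has probability at least $e^{-\ell^C(w(I)+1)}$.

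On this event, the leaf containing $U_i$ has length at most $CU_i$ and mass at least $n^{-C}$. Lemma 1(a) and Jensen's inequality give the lower bound.

For $N\le1$, the upper bound follows from Lemma 1(b). For $N\ge2$, stop splitting each cell as soon as it holds at most one observation. Suppose that $U_i$ ends at depth $d_i$ in the leaf $I_i$, and put $h_i=2^{-d_i}/|I_i|$. Write $E_m$ for expectation over this *stopped tree*. Applying Lemma 1 in each leaf gives
$$C^{-N}E_m\prod_ih_i\le M_m(I)\le C^NE_m\prod_ih_i.\tag{10}$$

Let $\Theta$ be the product of $\{4V(1-V)\}^{-1}$ over the splits of the stopped tree. Each level has at most $N$ splits, at nodes determined by the earlier levels. Hence
$$E_m\Theta\le\prod_{j>m}\Big(1+\frac1{2\alpha_j-2}\Big)^N\le C^N .$$
The parent of $I_i$ contains another observation, so its length is at least $cn^{-3}U_i$. At most $N$ splits isolate an observation. Consequently, for every subset $\mathcal S$ of the observations in $I$,
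$$\prod_{i\in\mathcal S}h_i\le n^{CN}\,\Theta\prod_{i\in\mathcal S}\frac{2^{-d_i}}{U_i}.\tag{11}$$
Take $\mathcal S$ to be all of them and use (10). $\blacksquare$

The next lemma says that the extreme observations are explained much better if their cell is moved up one level.

**Lemma 6.** *There is a constant $K$ for which the following holds with $L=T\ell^{-K}$. If $\sqrt\ell\le m\le3\ell$ and $I=(0,q]$, with $q\ge e^{-L/2}$ and $N(I)\le L/\ell^2$, then*
$$M_{m+1}(I)\le e^{-L/4}M_m(I).$$

**Proof.** Call $U_i$ *extreme* if $U_i\le e^{-2L}$. For large $K$, the number of extreme observations is of order $\ell^{K\theta}$, and all of them lie in $I$. Let $D$ be $L$ times their number, so that $D\asymp T\ell^{K(\theta-1)}$.

Consider the stopped trees with $\max_ih_i\le e^L$ or $\max_id_i>D$. In the first case, apply (11) to the non-extreme observations. In the second, apply it to all observations. These trees contribute at most $n^{CN}2^{-D}G(I)$ to $E_{m+1}\prod_ih_i$. By Lemma 5 and (10), the whole expectation is at least $e^{-T\ell^C}G(I)$, with $C$ independent of $K$. Fix $K$ so large that these trees contribute at most half of it.

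Take any other stopped tree, and put $\Delta_j=\alpha_{j+1}-\alpha_j$. The ratio of the tree's densities under $E_{m+1}$ and $E_m$ is
$$\prod_{\text{splits}}\frac{b_{j+1}}{b_j}\{4V(1-V)\}^{\Delta_j},$$
where $j$ is the level of the split under $E_m$. Every split lies on the path to an observation, and the factors $b_{j+1}/b_j\ge1$ telescope along each path. Since $d_i\le D$, their product is at most $n^{CN}$.

Next, $\Delta_j\ge cj^{\beta-1}\ge2$ for $j>m$. With $s=1-2v$,
$$\{4v(1-v)\}^{\Delta_j}=2v(1+s)(1-s^2)^{\Delta_j-1}\le2v\,e^{s-(\Delta_j-1)s^2}\le2v\,e^{1/\Delta_j}.$$
Use this along the path to an observation with $h_i>e^L$, taking $v$ to be the relative length of the child on the path. The product of the factors $2v$ is $1/(qh_i)\le e^{-L/2}$. Also $\sum_{j\le m+D}1/\Delta_j=o(L)$, because $\beta>1$ and $D\le T\ell^{C}$. Off the path, $4V(1-V)\le1$.

Since $N\ell=o(L)$, the density ratio is at most $e^{-L/2+o(L)}$. Thus $E_{m+1}\prod_ih_i\le2e^{-L/2+o(L)}E_m\prod_ih_i$, and (10) completes the proof. $\blacksquare$

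**Lemma 7.** *Fix $0<\gamma'<1-1/\theta$. Let $m\le2\ell$ and $I=(0,q]\subset(0,1/2]$, with $P(I)\ge n^{-\gamma'}$. Then*
$$M_m(I)\ge e^{-o(N)}\prod_{U_i\in I}\frac{p(U_i)}{P(I)} .$$

**Proof.** Here $N\sim nP(I)\ge Tn^c$. Choose $d$ with $2^d\asymp\sqrt{NT}$. Take the complete tree of height $d$ whose target cells all have true probability $2^{-d}P(I)$.

Each target cell has logit width at least $c/n$, and all knots have logit in $[-CT,0]$. A split at $q_1$ in a cell with right endpoint $q_2$ therefore has $\log\{1/(v(1-v))\}\le C\ell+\log(q_2/q_1)$. Summing over each level, the event of Lemma 3 with $\delta=n^{-3}$ has probability at least
$$\exp\{-\ell^C(2^d+T)\}=e^{-o(N)}.$$
On this event, every leaf has true probability $(1+o(1))2^{-d}P(I)$ and contains $O(N2^{-d})$ observations.

Call a leaf *narrow* if its logit width is at most $1/\ell$. The function $\log\tilde p$ is uniformly continuous. So on narrow leaves the histogram density is uniformly $(1+o(1))p/P(I)$. By Lemma 1(a), the deeper splits cost at most $\eta_{m+d}=o(1)$ per observation.

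There are $O(T\ell)$ other leaves, and they contain $O(\ell\sqrt{NT})=o(N/\ell)$ observations. Their values of $w$ sum to at most $2T\ell$. Apply the lower bound of Lemma 5 to these leaves, and use $p(u)\le C/u$. The total loss in log likelihood is $o(N)+T\ell^C=o(N)$. $\blacksquare$

**Proof of Theorem 3.** Let $q_m$ be the leftmost knot of level $m$ on the unit scale, and put $\pi_m=P((0,q_m])=P(Y\le Q(2^{-m}))$. Given $q_m$, the pyramid inside $(0,q_m]$ is independent of the rest, under both the prior and the posterior.

*Parts (b) and (c).* Work on $\Omega_n$. Take $L$ from Lemma 6, and put $L'=L\ell^{-K'}$ for a large constant $K'$. Let $\sqrt\ell\le m\le2\ell$. Condition on $q_m=q$, where $I=(0,q]$ contains $N\le L/\ell^2$ observations. We bound the posterior probability that $q_{m+2}\ge e^{-L'}$. We may assume that $q\ge e^{-L'}$, so that $N\ge1$.

The probability equals $M^*/M_m(I)$, where $M^*$ is the contribution of this event to $M_m(I)$. Write $q_{m+1}=qV$ and $q_{m+2}=qVV'$. Use (9) twice, and apply the upper bound of Lemma 5 to the two cells to the right of $q_{m+2}$. This gives
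$$M^*\le n^{CN}E\Big[\frac{M_{m+2}((0,qVV'])\,G((qVV',q])}{(1-V)(1-V')};\ qVV'\ge e^{-L'}\Big].$$

Put $\alpha=\alpha_{m+1}$, so that $4\le\alpha\le\ell^C$. For $j=m+1,m+2$, we have $g_j(v)/(1-v)\le e^{\ell^C}v(1-v)^{\alpha-2}$. Both $1-V$ and $1-V'$ are at most $1-s$, where $s=VV'$. Changing variables to $(V,s)$ and integrating out $V$ gives
$$M^*\le n^{CN}e^{\ell^C}\int_{e^{-L'}/q}^1(1-s)^\alpha\,M_{m+2}((0,qs])\,G((qs,q])\,ds.$$

For the denominator, use (9) once, with the first knot at $qs$. On the same range of $s$, $g_{m+1}(s)\ge e^{-\alpha L'}(1-s)^\alpha$ and $w((qs,q])\le L'$. The lower bound of Lemma 5 gives
$$M_m(I)\ge n^{-CN}e^{-\ell^CL'}\int_{e^{-L'}/q}^1(1-s)^\alpha\,M_{m+1}((0,qs])\,G((qs,q])\,ds.$$

Lemma 6 compares the two integrands. For $K'$ large, $M^*/M_m(I)\le e^{-L/5}$, uniformly in $q$.

Put $\delta_n=L/(2n\ell^2)$. On $\Omega_n$, $\pi_m<\delta_n$ implies $N\le L/\ell^2$. Also $q_{m+2}<e^{-L'}$ implies $\pi_{m+2}\le\ell^C/n$. So for any sequence $m=m_n$ in $[\sqrt\ell,2\ell]$, the posterior concentrates on
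$$\{\pi_m\ge\delta_n\}\cup\{\pi_{m+2}\le\ell^C/n\}.\tag{12}$$

For (c), choose $m$ with $\delta_n/4<2^{-m}\le\delta_n/2$. Either alternative in (12) makes the Kolmogorov distance at least $\delta_n/32$, and $\delta_n=\tfrac12n^{-(1-1/\theta)}\ell^{-K-2}$.

For (b), take $m+2=\lfloor\gamma\log_2n\rfloor$. On (12),
$$\operatorname{err}_n(\gamma)\ge\min(\gamma-1+1/\theta,\ 1-\gamma)-o(1).$$

*Part (a).* Fix $\gamma<\gamma'<1-1/\theta$ and a small $\varepsilon>0$. Call $q$ *admissible* if $q\le1/2$ and $P((0,q])\ge n^{-\gamma'}$. We claim that the posterior concentrates on the event
$$|\pi_{m+1}/\pi_m-1/2|\le2\varepsilon\quad\text{for every }1\le m\le2\ell\text{ with }q_m\text{ admissible}.\tag{13}$$

Fix such an $m$ and an integer $N$ with $n^{1-\gamma'}/2\le N<n$. Condition on the order statistics $U_{(N)},\dots,U_{(n)}$. The remaining $N-1$ observations, in random order, are independent with law $P^*=P(\cdot\mid U<U_{(N)})$. Let $\mathcal L^*$ be their joint density under $P^*$.

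Let $J$ be the set of admissible $q\in[U_{(N)},U_{(N+1)})$. On $J$, the posterior density of $q_m$ is proportional to $A(q)M_m((0,q])$. The function $A$ depends only on the order statistics on which we have conditioned.

Let $M^*(q)$ now denote the contribution to $M_m((0,q])$ of the pyramids with $|P^*((0,q_{m+1}])-1/2|>\varepsilon$. Such a pyramid, viewed as a distribution on $(0,q]$, has median $q_{m+1}$. It is therefore at Kolmogorov distance more than $\varepsilon$ from $P^*$.

Let $\phi$ indicate that the empirical distribution of the $N-1$ observations is more than $\varepsilon/2$ from $P^*$. Apply the DKW inequality under $P^*$ and under each such pyramid. Use Lemma 1(b) for the density at the fixed point $U_{(N)}$. The conditional expectations satisfy
$$E\phi\le Ce^{-N\varepsilon^2/2},\qquad E\big[(1-\phi)M^*(q)/\mathcal L^*\big]\le Cq^{-1}e^{-N\varepsilon^2/2}.$$
By Markov's inequality, outside an event of probability at most $Ce^{-N\varepsilon^2/4}$,
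$$\int_JA(q)M^*(q)\,dq\le e^{-N\varepsilon^2/4}\,\mathcal L^*\int_J\frac{A(q)}q\,dq.\tag{14}$$
By a union bound, (14) holds for all $m$ and $N$ at once with probability tending to one.

On $\Omega_n$, and uniformly for $q\in J$, both $P((0,q])$ and $P((0,U_{(N)}])$ are $(1+o(1))N/n$. Also $p(U_{(N)})\ge n^{-C}/q$. Lemma 7 therefore gives $M_m((0,q])\ge e^{-o(N)}\mathcal L^*/q$. Compare this with (14). The posterior probability that $q_m\in J$ and the inequality in (13) fails is at most $e^{-N\varepsilon^2/5}$. Summing over $m$ and $N$ proves the claim.

Condition (2) holds because $\theta>1$. By Theorem 1, there is a fixed $m_1$ such that the posterior concentrates on $\{q_{m_1}\le1/2,\ |\log(2^{m_1}\pi_{m_1})|\le1\}$. On this event and (13), induction gives
$$|\log(2^m\pi_m)|\le1+8\varepsilon m\qquad(m_1\le m\le\gamma\log_2n+1).$$
For small $\varepsilon$ this bound keeps $q_m$ admissible, so the induction continues to the end of the range. Monotonicity of $Q$ extends it, up to an additive constant, to all $\tau\in[n^{-\gamma},1/2]$. Hence $\operatorname{err}_n(\gamma)\le12\varepsilon+o(1)$, and $\varepsilon$ was arbitrary. $\blacksquare$
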